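# THE LOG-SOBOLEV DEFICIT CONTROLS CONTRAST REDUCTION IN FLOW PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the state of a flow prior is optimized at several stages, the first-order cost of moving the final sample is set by a controllability Gramian. Its condition number is called the *spectral contrast*. Recent work shows that a sufficiently late stage lowers the contrast, and that for Gaussian data a dense grid of stages takes its square root. We prove a quantitative theorem for every data distribution with finite variance and finite Fisher information. Simultaneously over all schedules, the Gramian is close to that of any reference Gaussian, with expected log-determinant divergence at most 86 times the corresponding log-Sobolev deficit. The constant is independent of the dimension, the anisotropy, and the number and placement of stages. In particular, the square-root law holds whenever the deficit is small compared with the logarithm of the condition number. For mixtures of $m$ Gaussians with a common covariance, it holds for most seeds up to a factor $m^{O(1)}$, wherever the means lie. Explicit targets show that the error has the optimal order, and that exact monotonicity in time fails arbitrarily close to the Gaussian case.

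## 1 INTRODUCTION

A pretrained flow can solve an inverse problem if its trajectory is steered toward the measurements. One may optimize the initial noise (Ben-Hamu et al., 2024), add controls (Webber et al., 2026), or re-optimize the state at a set of times $\mathcal T$, as in the receding-horizon method of Anonymous (2026). Let $J_t$ be the Jacobian of the transport from time $t$ to the data endpoint. To first order, moving the endpoint by $z$ requires total squared displacement $z^\top W_{\mathcal T}^{-1}z$, where

$$W_{\mathcal T}=\sum_{t\in\mathcal T}J_tJ_t^\top,\qquad \chi(\mathcal T)=\mathrm{cond}(W_{\mathcal T}).\tag{1}$$

The contrast $\chi$ is thus the price ratio between the hardest and the easiest direction.

The main theorem of Anonymous (2026, Theorem 1) states that a new stage $t'$ strictly lowers $\chi$ if $\mathrm{cond}(J_{t'}J_{t'}^\top)<\chi(\mathcal T)$. Under a curvature bound, this hypothesis holds near $t'=1$. The theorem does not give the size of the gain, which that paper computes for Gaussian data: a dense grid turns the source contrast $\kappa$ into $\sqrt\kappa$. This raises the question we study: *how much contrast does a given schedule remove when the data are not Gaussian?*

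The two condition numbers alone cannot answer it. Adding a small multiple of a well-conditioned matrix gains arbitrarily little, and adding a worse-conditioned matrix with aligned eigenvectors gains nothing. We therefore use the structure of the flow, and compare the entire Gramian with an explicit Gaussian one.

We make three contributions. **(i) A comparison for every schedule.** A single random variable, with mean at most 86 times a log-Sobolev deficit, bounds the divergence between the true and Gaussian Gramians for all schedules at once (Theorem 1). No curvature bound, log-concavity or commutativity is assumed. **(ii) The square-root law beyond Gaussian data.** We obtain the size of the contrast reduction, a bound on the harm later stages can do, and a square-root law for the contrast and for the full spectrum (Corollary 2). **(iii) Matching examples.** The error term is optimal up to a universal constant (Section 4.1). We also give a data distribution for which later stages increase the contrast (Section 4.2). The earlier example of non-monotonicity was a linear system that was not claimed to arise from any target (Anonymous, 2026, Appendix B.5).

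## 2 BACKGROUND

### 2.1 Flow matching and stage Gramians

Let $d\ge2$, let $X_0\sim\mathcal N(0,I)$ and $X_1\sim p$ be independent in $\mathbb R^d$, and set $X_t=(1-t)X_0+tX_1$. The exact flow-matching velocity is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$ (Lipman et al., 2023). A *seed* $x_0\sim\mathcal N(0,I)$ generates the trajectory $\dot x_t=v_t(x_t)$. Its Jacobians are defined by

$$\partial_sJ_{t\to s}=A_sJ_{t\to s},\quad J_{t\to t}=I,\quad A_s=D_xv_s(x_s),\qquad J_t=\lim_{s\uparrow1}J_{t\to s}.$$

A *schedule* is a nonzero finite measure $\mu$ on $[0,1]$. We write $W_\mu=\int J_tJ_t^\top\,\mu(dt)$ and $\chi(\mu)=\mathrm{cond}(W_\mu)$. Counting measures recover (1), and unequal masses describe stage-dependent penalties. We use $\chi_0=\chi(\{0\})$ for source-only control, and $W_c,\chi_c$ for Lebesgue measure, the dense-grid limit.

For data $\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues $s_i^2$, everything is explicit (Anonymous, 2026, Corollary 8):

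$$W^\Gamma_\mu=\int\Gamma C_t^{-1}\,\mu(dt),\qquad C_t=t^2\Gamma+(1-t)^2I,\qquad W^\Gamma_{\{0\}}=\Gamma,\qquad W_c^\Gamma=\tfrac\pi2\Gamma^{1/2}.\tag{2}$$

The Gaussian contrast $\chi_\Gamma(\mu)=\mathrm{cond}(W_\mu^\Gamma)$ never increases when a later stage is appended. Related Gaussian control calculations appear in Gao et al. (2026) and Huang et al. (2026).

### 2.2 Bounds on transport Jacobians

Up to a change of time and scale, the flow is the heat-flow transport of Kim and Milman (2012). Its Lipschitz constant has been bounded under convexity, bounded-support and perturbative assumptions (Mikulincer and Shenfeld, 2022; Gao et al., 2024; Brigati and Pedrotti, 2024; Stéphanovitch, 2026). For example, if $0\prec\alpha I\preceq-\nabla^2\log p\preceq\beta I$, the generator bounds in this literature place $J_tJ_t^\top$ between two isotropic Gaussian values, which gives $\chi_c\le\sqrt{\beta/\alpha}$.

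A separate line of work concerns near-equality in the Gaussian log-Sobolev inequality. The deficit in that inequality controls the eigenvalues of the derivative of the optimal transport map (Cordero-Erausquelin, 2002). It also controls the posterior covariances along the Föllmer process (Eldan et al., 2020), and our proof starts from this second fact.

**Scope of comparison.** Lipschitz estimates hold at every seed. They do not relate $\chi_c$ to the contrast $\chi_0$ of the same trajectory, and for mixtures they necessarily deteriorate as the means separate. The two deficit estimates concern objects other than the flow Jacobian. Our estimate is an average over seeds, but it is two-sided and measures each direction relative to its own scale. We know of no earlier comparison of this kind for non-Gaussian data.

## 3 CONTRAST REDUCTION BEYOND GAUSSIAN DATA

### 3.1 One comparison for every schedule

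**Assumption 1** (Finite variance and information). $X_1$ has finite covariance $\Sigma$ and a density with $\sqrt p\in H^1(\mathbb R^d)$. Thus the Fisher matrix $\mathcal I=\mathbb E[\nabla\log p(X_1)\nabla\log p(X_1)^\top]$ is finite.

Let $h$ denote differential entropy. For a reference covariance $\Gamma\succ0$, define

$$\delta_\Gamma=\tfrac12\mathrm{tr}(\Gamma\mathcal I-I)+h(X_1)-\tfrac12\log\det(2\pi e\,\Gamma).\tag{3}$$

This is the deficit of $\Gamma^{-1/2}X_1$ in the log-Sobolev inequality of Gross (1975). It is nonnegative and vanishes for Gaussians of covariance $\Gamma$. We compare positive definite matrices by the log-determinant divergence (see Sra, 2016)

$$\mathsf B(W,\bar W)=\log\det\frac{W+\bar W}2-\frac12\log\det(W\bar W)=\sum_{i=1}^d\log\cosh\frac{\ell_i}2,\tag{4}$$

where $e^{\ell_1}\ge\dots\ge e^{\ell_d}$ are the eigenvalues of $\bar W^{-1}W$.

**Theorem 1** (Gaussian comparison). *Under Assumption 1, for almost every seed the matrices $J_t$ exist, are invertible, and are continuous on $[0,1]$ with $J_1=I$. For every $\Gamma\succ0$ there is a function $\Xi\ge0$ of the seed, with*

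$$\mathbb E\,\Xi\le86\,\delta_\Gamma,$$

*such that for almost every seed and all schedules $\mu$ simultaneously,*

$$\mathsf B(W_\mu,W_\mu^\Gamma)\le\Xi,\qquad e^{-\rho}\chi_\Gamma(\mu)\le\chi(\mu)\le e^{\rho}\chi_\Gamma(\mu),\qquad \rho:=2\Xi+4\sqrt\Xi.\tag{5}$$

*In particular, $\mathbb E\rho\le172\,\delta_\Gamma+38\sqrt{\delta_\Gamma}$.*

Since $\Xi$ does not depend on $\mu$, the schedule may be chosen after inspecting the trajectory. All proofs are in Appendix A.

**Corollary 2** (Size of the reduction). *In the setting of Theorem 1, the following hold for almost every seed.*

*(a) For any two schedules, the gain $\chi(\mu)/\chi(\nu)$ is within a factor $e^{2\rho}$ of the Gaussian gain $\chi_\Gamma(\mu)/\chi_\Gamma(\nu)$. Appending any number of later stages to $\mathcal T$ multiplies its contrast by at most $e^{2\rho}$. If $\chi(\mathcal T)>1$, every sufficiently late stage strictly lowers it.*

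*(b) Dense control takes the square root of the contrast:*

$$\big|\log\chi_c-\tfrac12\log\chi_0\big|\le\tfrac32\rho.$$

*The same holds for the grid $\{k/N\}_{0\le k<N}$, with $\log2$ added on the right, once $N\ge2\max_i(s_i+s_i^{-1})$.*

*(c) With eigenvalues in decreasing order,*

$$\frac1d\sum_{i=1}^d\Big|\log\lambda_i\big(\tfrac2\pi W_c\big)-\tfrac12\log\lambda_i(J_0J_0^\top)\Big|\le\frac{3\Xi}d+3\sqrt{\frac{2\Xi}d}.$$

### 3.2 Choosing the reference

The reference covariance is free, and the best choice can be far from $\Sigma$. The following standard facts guide the choice. Part (a) goes back to Dembo (1990), and the bound by $\log m$ is in Eldan et al. (2020, Proposition 5).

**Proposition 3** (Size of the deficit). *(a) The minimum $\delta_\star$ of $\delta_\Gamma$ is attained at $\Gamma=\mathcal I^{-1}$. It is invariant under invertible affine maps of the data, and $\delta_\star\le\frac12\log\det(\Sigma\mathcal I)$.*

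*(b) Let $X_1=Y+\Gamma^{1/2}X_0'$, where $Y$ has finite variance and $X_0'$ is an independent standard Gaussian. Then Assumption 1 holds, and $\delta_\Gamma$ is at most the mutual information between $Y$ and $X_1$. Hence $\delta_\Gamma\le\frac12\log\det(I+\Gamma^{-1}\mathrm{Cov}\,Y)$, and $\delta_\Gamma\le\log m$ if $Y$ takes $m$ values.*

**Arbitrary anisotropy.** Fix a distribution satisfying Assumption 1 and apply any invertible linear map to it. Then $\mathbb E|\log(\chi_c/\sqrt{\chi_0})|$ is bounded independently of that map. More generally, consider any sequence of targets, in any dimensions, with $\mathrm{cond}(\Gamma)\to\infty$. Theorem 1 gives

$$\delta_\Gamma=o(\log\mathrm{cond}(\Gamma))\quad\Longrightarrow\quad\frac{\log\chi_c}{\log\chi_0}\to\frac12\ \text{ in probability}.\tag{6}$$

**Multimodal data.** For a mixture of $m\ge2$ Gaussians with covariance $\Gamma$, Markov's inequality shows that for 99% of seeds every schedule has contrast within $m^{O(1)}$ of $\chi_\Gamma$. The dimension, the weights and the means do not enter.

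**High dimension.** Linear images of $d$ independent copies of a fixed scalar variable satisfying Assumption 1 have $\delta_\star=O(d)$. For them, the expected error in Corollary 2(c) is bounded independently of $d$.

### 3.3 Why anisotropy costs nothing

The deficit bounds the *squared* error of the generator $A_t$, integrated over logarithmic noise level. A Grönwall argument needs the integral of the error itself, and the conversion loses a factor that grows with the number of scales in $\Gamma$. Three steps avoid this loss.

First, a backward integral equation splits the error into an integrable part and a localized part, whose $i$th row is concentrated near noise level $s_i$ (Lemma 7). Second, an algebraic identity carries this splitting to every schedule with the same bounds (Lemma 8). Third, we add a time-weighted term to $\mathsf B$. Its decay absorbs the localized part, and the sum cannot increase when a stage is inserted (Lemma 9).

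## 4 SHARPNESS

### 4.1 Can the error term be smaller?

Take $p=\mathcal N(0,\mathrm{diag}(e^\epsilon,1))$ with $\epsilon>0$, and $\Gamma=I$. Then $\delta_\Gamma=\frac12(\epsilon-1+e^{-\epsilon})\le\min(\epsilon/2,\epsilon^2/4)$. At the source stage, the log-contrast error is $\epsilon\ge\delta_\Gamma+\sqrt{\delta_\Gamma}$. Comparing derivatives in $\epsilon$ also gives $\mathsf B=\log\cosh(\epsilon/2)\ge\delta_\Gamma/2$. Both estimates of Theorem 1 are therefore optimal up to a constant, at every value of the deficit.

That example uses a mismatched reference. The next one shows that the linear term remains when the reference is optimized.

**Proposition 4** (Separated modes). *Let $m\ge2$, $s\ge1$, $q=\frac1m\sum_{k=1}^m\mathcal N(km,1)$, $p=q\otimes\mathcal N(0,s^2)$ and $\Gamma=\mathrm{diag}(1,s^2)$. Then $\delta_\Gamma\le\log m$ and*

$$\mathbb E\big|\log\chi_c-\log s\big|\le4,\qquad\mathbb E\Big|\log\chi_0-2\,|\log(s/m)|\Big|\le6.$$

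Three choices of $s$ are informative.

- With $s=1$, we get $\mathbb E|\log\chi_c-\frac12\log\chi_0|\ge\log m-7$, while $\delta_\star\le\log m$. The square-root law itself has an error linear in the deficit, and a polynomial factor in $m$ is necessary.
- With $s=m^{1/a}$ for a fixed $a\in(0,1)$, we have $\delta_\Gamma\le\frac a2\log\mathrm{cond}(\Gamma)$, yet the ratio in (6) tends to $1/(2-2a)$. The hypothesis of (6) cannot be relaxed to any fixed positive multiple of $\log\mathrm{cond}(\Gamma)$.
- With $s=m$, dense control *raises* the typical contrast from order $1$ to order $m$. The loss in Corollary 2(a) does occur.

### 4.2 Does every later stage help?

One might hope that a small enough deficit restores the exact monotonicity of the Gaussian case. It does not.

**Proposition 5** (A target for which later stages hurt). *Let $a>0$, $\Gamma=\mathrm{diag}(1,e^{a^2})$ and $p=\frac12\mathcal N(ae_1,\Gamma)+\frac12\mathcal N(-ae_1,\Gamma)$. Then $\delta_\Gamma\le\frac12\log(1+a^2)$. At the seed $x_0=0$,*

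$$\chi(\{0\})=1<\chi(\{0,t\})\qquad\text{for every }t\in(0,1).$$

*For each such $t$, the inequality $\chi(\{0\})<\chi(\{0,t\})$ holds with positive probability.*

## 5 CONCLUSION

The first-order control geometry of a flow prior agrees with that of a Gaussian up to the log-Sobolev deficit, uniformly over schedules. This turns a sufficient condition for some contrast reduction into a two-sided estimate of its size, with an error of optimal order.

**Limitations.** The analysis is first order and concerns the exact velocity field. It bounds an average over seeds, whereas the curvature criterion of Anonymous (2026) can be applied to a specified trajectory. The constant 86 is not optimized. Singular data must be smoothed before Assumption 1 holds. When the deficit is of order $d$, the spectral statement remains dimension-free, but the bound on the contrast allows a factor $e^{O(d)}$.

**Outlook.** A mixture whose components have very different covariances can have a large deficit for every single $\Gamma$. We leave open whether the reference may depend on the component that the trajectory reaches.

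## REFERENCES

Serge Alinhac. The null condition for quasilinear wave equations in two space dimensions I. *Inventiones Mathematicae*, 145, 2001.

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Mean flows as controllable priors for solving inverse problems. Submitted to ICLR 2027, 2026.

Andrew R. Barron. Entropy and the central limit theorem. *Annals of Probability*, 14, 1986.

Heli Ben-Hamu, Omri Puny, Itai Gat, Brian Karrer, Uriel Singer, and Yaron Lipman. D-Flow: Differentiating through flows for controlled generation. In *International Conference on Machine Learning*, 2024.

Rajendra Bhatia. *Matrix Analysis*. Springer, 1997.

Giovanni Brigati and Francesco Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *arXiv:2404.15205*, 2024.

Dario Cordero-Erausquelin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161, 2002.

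Amir Dembo. Information inequalities and uncertainty principles. Technical report, Stanford University, 1990.

William F. Donoghue. The interpolation of quadratic norms. *Acta Mathematica*, 118, 1967.

Ronen Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

Ronen Eldan, Joseph Lehec, and Yair Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2020. Numbering as in arXiv:1903.04522.

Weiguo Gao, Ming Li, and Qianxiao Li. Terminally constrained flow-based generative models from an optimal control perspective. *arXiv:2601.09474*, 2026.

Yuan Gao, Jian Huang, and Yuling Jiao. Gaussian interpolation flows. *Journal of Machine Learning Research*, 25, 2024.

Leonard Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

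Jerry Y. Huang, Justin Lin, Sheel Shah, Kartik Nair, and Nicholas M. Boffi. How to guide your flow: Few-step alignment via flow map reward guidance. *arXiv:2604.27147*, 2026.

Young-Heon Kim and Emanuel Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354, 2012.

Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matthew Le. Flow matching for generative modeling. In *International Conference on Learning Representations*, 2023.

Dan Mikulincer and Yair Shenfeld. On the Lipschitz properties of transportation along heat flows. *arXiv:2201.01382*, 2022.

Suvrit Sra. Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144, 2016.

Arthur Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. *arXiv:2604.06065*, 2026.

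George Webber, Alexander Denker, Riccardo Barbano, and Andrew J. Reader. Solving inverse problems with flow-based models via model predictive control. In *International Conference on Machine Learning*, 2026.

## A DETAILS AND PROOFS

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. After a rotation, $\Gamma=\mathrm{diag}(s_i^2)$.

### A.1 Setting

**The flow.** We have $v_t(x)=(\mathbb E[X_1\mid X_t=x]-x)/(1-t)$. Differentiating the posterior mean gives the usual formula

$$D_xv_t(x)=-\frac1{1-t}I+\frac t{(1-t)^3}\mathrm{Cov}(X_1\mid X_t=x).\tag{7}$$

The posterior is proportional to $p(z)\exp(-|x-tz|^2/(2(1-t)^2))$, and the exponential is at most one. By dominated convergence, $v$ and $D_xv$ are continuous on $[0,1)\times\mathbb R^d$.

The laws of $X_t$ solve the continuity equation for $v$, and $\int_0^1\mathbb E|v_t(X_t)|\,dt<\infty$. For a locally bounded, locally Lipschitz field, these two properties imply that almost every trajectory exists and that the flow transports the given laws (Ambrosio et al., 2008, Proposition 8.1.8). Applying this on each $[0,T]$ with $T<1$, we see that $x_t$ exists on $[0,1)$ almost surely and has the law of $X_t$.

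**Logarithmic time.** Put $u=\log\frac t{1-t}$, and let a prime denote $\frac d{du}=t(1-t)\frac d{dt}$. Define the diagonal matrices

$$P_u=I+e^{2u}\Gamma,\qquad\Theta_u=I-P_u^{-1}=\mathrm{diag}(\theta_i(u)),\qquad\Omega_u=\big(\Theta_u(I-\Theta_u)\big)^{1/4}.$$

They satisfy

$$P'=2P\Theta,\qquad\Theta'=2\Theta(I-\Theta),\qquad\int_{\mathbb R}\Omega_u^2\,du=\frac\pi2I,\tag{8}$$

the last because the entries of $\Omega_u^2$ are $s_ie^u/(1+s_i^2e^{2u})$. Define also the matrix fields

$$M_u(x)=e^{2u}\,\mathrm{Cov}(X_1\mid X_t=x),\qquad E_u=M_u-\Theta_u,\qquad Q_u=E_uP_u^{1/2}.$$

For data $\mathcal N(0,\Gamma)$ we have $M=\Theta$. If $\bar A_t$ is the generator for that Gaussian, (7) gives

$$t(1-t)(A_t-\bar A_t)=E_u(x_t).\tag{9}$$

**An auxiliary process.** We use stochastic localization (Eldan, 2013) in its filtering form. Let $\eta_r=rX_1+B_r$, with $B$ an independent Brownian motion. The process $\eta$ is Markov, and $\eta_r$ is sufficient for $X_1$ given the path up to time $r$. With $\mathrm{Cov}_r=\mathrm{Cov}(X_1\mid\eta_r)$, the square-integrable martingale $\mathbb E[X_1\mid\eta_r]$ has quadratic variation $\int_0^r\mathrm{Cov}_q^2\,dq$. Consequently

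$$\mathrm{Cov}_r+\int_0^r\mathrm{Cov}_q^2\,dq\quad\text{is a martingale}.$$

See Eldan et al. (2020, Proposition 11 and Lemma 13) for these facts in a different time variable.

Set $\tilde X_u=te^{-2u}\eta_{e^{2u}}$, so that $(X_1,\tilde X_u)$ has the law of $(X_1,X_t)$. The martingale property says that $M_u(\tilde X_u)$ has drift $2(M-M^2)$. By (8),

$$E_u(\tilde X_u)\quad\text{has drift}\quad2(E-\Theta E-E\Theta-E^2)=2E(I-\Theta)-2ME.\tag{10}$$

In Appendix A.2, all fields are evaluated at $\tilde X_u$, and $\mathbb E_u$ denotes conditioning on $\tilde X_u$. The statements of Lemmas 6 and 7 involve only one-time marginals. They therefore hold equally when the fields are evaluated along the deterministic trajectory $x_t$.

### A.2 The generator error

For $\Gamma=I$, the next lemma is a form of Eldan et al. (2020, Propositions 10 and 11). We include a proof because we need a general $\Gamma$ while the noise stays isotropic.

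**Lemma 6** (Energy). $\displaystyle\int_{\mathbb R}\mathbb E\|Q_u\|_F^2\,du\le\delta_\Gamma$.

*Proof.* Let $f(u)=\mathrm{tr}(P_u\,\mathbb EE_u)$. By (8), (10) and $P(I-\Theta)=I$, for almost every $u$,

$$f'=2\,\mathrm{tr}\,\mathbb EE-2\,\mathbb E\|Q\|_F^2.$$

Let $\sigma=e^{-u}$, and let $\mathcal I_\sigma$ be the Fisher matrix of $X_1+\sigma X_0$. Tweedie's formula gives $\mathbb EM_u=I-\sigma^2\mathcal I_\sigma$. Hence

$$\mathbb EE_u=P_u^{-1}-\sigma^2\mathcal I_\sigma,\qquad f(u)=d-\mathrm{tr}\big((\Gamma+\sigma^2I)\mathcal I_\sigma\big).$$

De Bruijn's identity states that $h(X_1+\sigma X_0)=h(X_1)+\int_0^\sigma a\,\mathrm{tr}\,\mathcal I_a\,da$ (see Barron, 1986). Therefore

$$g(u)=h(X_1+\sigma X_0)-\tfrac12\log\det\big(2\pi e(\Gamma+\sigma^2I)\big)$$

satisfies $g'=\mathrm{tr}\,\mathbb EE$. It follows that $\mathbb E\|Q\|_F^2=(g-f/2)'$.

As $u\to-\infty$, we have $f\to0$, because $0\preceq\mathbb EM_u\preceq e^{2u}\Sigma$. We also have $g\to0$, because $h(X_1+\sigma X_0)$ lies between the entropies of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,\Sigma+\sigma^2I)$. As $u\to\infty$, the convolution inequality $\mathcal I_\sigma\preceq\mathcal I$ and de Bruijn's identity give $\limsup(g-f/2)\le\delta_\Gamma$. □

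**Lemma 7** (Localized and integrable parts). *There are measurable matrix fields $G_u(x)$ and $R_u(x)$ such that, for each $u$, almost surely*

$$F^0_u:=P_u^{-1/2}E_uP_u^{1/2}=\Omega_uG_u+R_u,\tag{11}$$

*and*

$$\int_{\mathbb R}\mathbb E\|G_u\|_F^2\,du\le\pi\delta_\Gamma,\qquad\int_{\mathbb R}\mathbb E\|R_u\|_*\,du\le2\delta_\Gamma.$$

*Proof.* Since $(\Theta^{-1})'=-2(I-\Theta)\Theta^{-1}$, (10) shows that $E\Theta^{-1}$ has drift $-2ME\Theta^{-1}$. For $T>u$, therefore,

$$E_u\Theta_u^{-1}=\mathbb E_u[E_T]\Theta_T^{-1}+2\,\mathbb E_u\int_u^TM_\tau E_\tau\Theta_\tau^{-1}\,d\tau.$$

By Lemma 6 and $\|E\|_F\le\|Q\|_F$, the first term tends to zero in $L^2$ along a sequence $T\to\infty$. Multiply on the right by $\Theta_uP_u^{1/2}=e^u(\Gamma\Theta_u)^{1/2}$ and substitute $M=\Theta+E$. With $D_{u,\tau}=(\Theta_u\Theta_\tau^{-1})^{1/2}\preceq I$, this yields $Q_u=L_u+N_u$, where

$$L_u=2\,\mathbb E_u\int_u^\infty e^{u-\tau}\,\Theta_\tau Q_\tau D_{u,\tau}\,d\tau,\qquad N_u=2\,\mathbb E_u\int_u^\infty e^{u-\tau}E_\tau Q_\tau D_{u,\tau}\,d\tau.$$

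Both integrals converge in $L^1$ by Lemma 6. Both conditional expectations are measurable functions of $(u,\tilde X_u)$.

For the quadratic part, $\|EQD\|_*\le\|E\|_F\|Q\|_F\le\|Q\|_F^2$. Fubini's theorem gives $\int\mathbb E\|N_u\|_*\,du\le2\delta_\Gamma$.

For the linear part, let $q_i=\int_{\mathbb R}\mathbb E|e_i^\top Q_\tau|^2\,d\tau$, so that $\sum_iq_i\le\delta_\Gamma$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E|e_i^\top L_u|^2\le4q_i\int_u^\infty e^{2(u-\tau)}\theta_i(\tau)^2\,d\tau=2q_i\,\theta_i(u).$$

Indeed, with $b=s_i^2e^{2u}$, the integral equals $\frac b2\int_b^\infty(1+y)^{-2}dy=\theta_i(u)/2$.

Set $G=\Omega^{-1}P^{-1/2}L$ and $R=P^{-1/2}N$. Then (11) holds and $\|R\|_*\le\|N\|_*$. Since $P^{-1}\Theta=\Omega^4$, we have $\mathbb E|e_i^\top G_u|^2\le2q_i(\Omega_u^2)_{ii}$. Integrate using (8) and sum over $i$. □

### A.3 Removing the dependence on the schedule

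From now on, fields are evaluated along $x_t$. By Fubini's theorem, for almost every seed (11) holds for almost every $u$. Fix such a seed, and let $\mu$ have masses $w_k>0$ at finitely many times $t_k\in[0,1)$. From the first stage onward, define the running Gramians

$$U=\sum_{t_k\le t}w_kJ_{t_k\to t}J_{t_k\to t}^\top,\qquad\bar U=\sum_{t_k\le t}w_kC_tC_{t_k}^{-1},\qquad V=\bar U^{-1/2}U\bar U^{-1/2}.$$

At the first stage, $V=I$. At each later stage, both $U$ and $\bar U$ increase by $w_kI$. Between stages, $\dot U=AU+UA$ and $\dot{\bar U}=2\bar A\bar U$, with $\bar A$ and $\bar U$ diagonal. Thus (9) gives

$$V'=FV+VF^\top,\qquad F=\bar U^{-1/2}E\,\bar U^{1/2}.\tag{12}$$

The next lemma writes $F$ as an average of $F^0$ and $E$. The identity used is an explicit instance of the interpolation of quadratic norms (Donoghue, 1967).

**Lemma 8** (Uniform splitting). *For almost every $u$ after the first stage, $F=\Omega G^\mu+R^\mu$ with*

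$$\|G^\mu\|_F\le\|G\|_F+\tfrac35\|Q\|_F,\qquad\|R^\mu\|_*\le\|R\|_*.$$

*Proof.* For $t_k\le t$, put

$$c_k=w_k\frac{(1-t)^2}{(1-t_k)^2},\qquad r_k=e^{-2u}\frac{t_k^2}{(1-t_k)^2}\in[0,1],\qquad H_k=(1-r_k)I+r_kP.$$

Then $\bar U=\sum_kc_kPH_k^{-1}$. Inserting $H_k^{-1}H_k$ on the left of each term,

$$E\bar U=\sum_kc_kH_k^{-1}\big[(1-r_k)EP+r_kPEP\big]H_k^{-1}.$$

Now $EP=P^{1/2}F^0P^{1/2}$ and $F=\bar U^{-1/2}(E\bar U)\bar U^{-1/2}$. Hence

$$F=\sum_k\alpha_kF^0\alpha_k+\sum_k\beta_kE\beta_k,$$

with the diagonal matrices

$$\alpha_k=\sqrt{c_k(1-r_k)}\,\bar U^{-1/2}H_k^{-1}P^{1/2},\qquad\beta_k=\sqrt{c_kr_k}\,\bar U^{-1/2}H_k^{-1}P.$$

They satisfy $\sum_k(\alpha_k^2+\beta_k^2)=\bar U^{-1}\sum_kc_kPH_k^{-1}=I$. Since $E$ is symmetric and $\Theta+P^{-1}=I$,

$$E=\Theta P^{-1/2}Q^\top+P^{-1/2}F^0P^{-1/2}.$$

Define $\mathcal S(X)=\sum_k\big(\alpha_kX\alpha_k+\beta_kP^{-1/2}XP^{-1/2}\beta_k\big)$. This map commutes with left multiplication by $\Omega$. By (11), the required decomposition holds with

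$$G^\mu=\mathcal S(G)+\Omega^{-1}\Theta P^{-1/2}\sum_k\beta_kQ^\top\beta_k,\qquad R^\mu=\mathcal S(R).$$

Consider any map $X\mapsto\sum_lD_lXD_l$ with diagonal $D_l$ and $\sum_lD_l^2\preceq I$. It multiplies each entry by a number of modulus at most one, so it contracts $\|\cdot\|_F$. It also contracts $\|\cdot\|_*$, by the singular value decomposition and the inequality $\sum_l|D_lx||D_ly|\le|x||y|$. Finally, the entries of $\Omega^{-1}\Theta P^{-1/2}$ are $\theta_i^{3/4}(1-\theta_i)^{1/4}\le(27/256)^{1/4}<3/5$. □

### A.4 A weighted Lyapunov function

Let $Z=(V-I)(V+I)^{-1}$, which is symmetric with $\|Z\|<1$. Define

$$\omega_u=\frac1{2\pi}\int_u^\infty\Omega_\tau^2\,d\tau,\qquad\mathcal L=\mathsf B(V,I)+\mathrm{tr}(\omega Z^2).$$

By (8), $0\preceq\omega\preceq\frac14I$. The use of a bounded weight whose derivative supplies localized dissipation follows the ghost-weight idea of Alinhac (2001).

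**Lemma 9** (Growth and jumps). *(a) Between stages, $\mathcal L'\le\frac{9\pi}2\|G^\mu\|_F^2+3\|R^\mu\|_*$ almost everywhere. (b) $\mathcal L$ does not increase at a stage.*

*Proof.* We use $(V+I)^{-1}=\frac12(I-Z)$ and $V(V+I)^{-1}=\frac12(I+Z)$, together with the differentials

$$d\,\mathsf B(V,I)=\tfrac12\mathrm{tr}(V^{-1}Z\,dV),\qquad dZ=2(V+I)^{-1}\,dV\,(V+I)^{-1}.\tag{13}$$

Put $S=\omega Z+Z\omega$, so that $S$ is symmetric and $\|S\|\le\frac12$.

(a) Substituting (12) into (13) gives

$$\mathsf B(V,I)'=\mathrm{tr}(ZF),\qquad Z'=\tfrac12\big[(I-Z)F(I+Z)+(I+Z)F^\top(I-Z)\big].$$

Since $\mathrm{tr}(\omega Z^2)'=\mathrm{tr}(\omega'Z^2)+\mathrm{tr}(SZ')$, we obtain

$$\mathcal L'=-\frac1{2\pi}\|Z\Omega\|_F^2+\mathrm{tr}(KF),\qquad K=Z+(I+Z)S(I-Z).$$

We have $\|K\|\le1+2\cdot\frac12\cdot2=3$. Because $\omega$ and $\Omega$ commute,

$$S(I-Z)\Omega=\omega(I-Z)(Z\Omega)+(Z\Omega)\omega-Z\omega(Z\Omega).$$

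The right side has Frobenius norm at most $(\frac12+\frac14+\frac14)\|Z\Omega\|_F$. Hence $\|K\Omega\|_F\le3\|Z\Omega\|_F$. Writing $F=\Omega G^\mu+R^\mu$ now gives

$$\mathcal L'\le-\frac1{2\pi}\|Z\Omega\|_F^2+3\|Z\Omega\|_F\|G^\mu\|_F+3\|R^\mu\|_*.$$

Maximizing over the value of $\|Z\Omega\|_F$ proves (a).

(b) Hold $u$ fixed and interpolate the jump by $U+wI$ and $\bar U+wI$, for $0\le w\le w_k$. Let $\Lambda=(\bar U+wI)^{-1}$, a positive diagonal matrix. Then $V-I=\Lambda^{1/2}(U-\bar U)\Lambda^{1/2}$, so

$$\partial_wV=-\tfrac12\big[\Lambda(V-I)+(V-I)\Lambda\big],\qquad\partial_wZ=-\tfrac12(\Lambda Z+Z\Lambda)+Z\Lambda Z.$$

By (13) and $V-I=Z(V+I)$,

$$\partial_w\mathsf B(V,I)=-\tfrac12\mathrm{tr}\big(\Lambda Z^2(I+V^{-1})\big)\le-\tfrac12\mathrm{tr}(\Lambda Z^2).$$

On the other hand, $Z\Lambda Z\succeq0$ and $\|S\|\le\frac12$ give

$$\partial_w\mathrm{tr}(\omega Z^2)=-\tfrac12\sum_{i,j}(\omega_{ii}+\omega_{jj})(\Lambda_{ii}+\Lambda_{jj})Z_{ij}^2+\mathrm{tr}(SZ\Lambda Z)\le\tfrac12\mathrm{tr}(\Lambda Z^2).$$

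Adding the two inequalities proves (b). □

### A.5 The comparison theorem and its consequences

*Proof of Theorem 1.* We first treat the endpoint. By (9),

$$\int_{1/2}^1\|A_t-\bar A_t\|\,dt=\int_0^\infty\|E_u\|\,du\le\frac1{\min_is_i}\int_0^\infty e^{-u}\|Q_u\|_F\,du.$$

This is almost surely finite by Lemma 6. Since $\bar A$ is bounded and $A$ is continuous on $[0,\frac12]$, the generator $A$ is integrable on $[0,1]$. A linear equation with an integrable generator has a continuous, invertible fundamental matrix on the closed interval. This proves the assertions about $J_t$.

Next define, along the trajectory,

$$\Xi=\int_{\mathbb R}\Big[\frac{9\pi}2\big(\|G_u\|_F+\tfrac35\|Q_u\|_F\big)^2+3\|R_u\|_*\Big]du.$$

This quantity does not involve the schedule. Lemmas 6 and 7 and Minkowski's inequality give

$$\mathbb E\,\Xi\le\Big[\frac{9\pi}2\big(\sqrt\pi+\tfrac35\big)^2+6\Big]\delta_\Gamma\le86\,\delta_\Gamma.$$

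Let $\mu$ be finitely supported in $[0,1)$. At its first stage, $\mathcal L=0$. If that stage is $t=0$, this holds as the limit $u\to-\infty$, by continuity of $V$. Lemmas 8 and 9 give $\mathsf B(V,I)\le\mathcal L\le\Xi$ at all later times. As $t\uparrow1$, we have $U\to W_\mu$ and $\bar U\to W_\mu^\Gamma$, so $\mathsf B(W_\mu,W_\mu^\Gamma)\le\Xi$. Every schedule is a weak limit of such measures. Continuity of $t\mapsto J_t$ extends the bound to all schedules, outside a single null set of seeds.

It remains to bound the contrast. In the notation of (4), $e^{\ell_d}W_\mu^\Gamma\preceq W_\mu\preceq e^{\ell_1}W_\mu^\Gamma$. Therefore $|\log\chi(\mu)-\log\chi_\Gamma(\mu)|\le\ell_1-\ell_d$. Since $\log\cosh$ is even, convex and nonnegative,

$$2\log\cosh\frac{\ell_1-\ell_d}4\le\log\cosh\frac{\ell_1}2+\log\cosh\frac{\ell_d}2\le\Xi.$$

If $\log\cosh y=b$, then

$$|y|=b+\log\big(1+\sqrt{1-e^{-2b}}\big)\le b+\sqrt{2b}.\tag{14}$$

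Hence $\ell_1-\ell_d\le2\Xi+4\sqrt\Xi$. Jensen's inequality gives the bound on $\mathbb E\rho$. □

*Proof of Corollary 2.* (a) Apply (5) to both schedules, and use the Gaussian monotonicity stated after (2). For the last claim, $J_t\to I$, so every sufficiently late stage meets the hypothesis of Anonymous (2026, Theorem 1).

(b) By (2), $\log\chi_\Gamma$ for Lebesgue measure is half its value at the source stage. The first claim follows from (5).

For the grid, the function $t\mapsto s^2/(t^2s^2+(1-t)^2)$ rises from $s^2$ to $1+s^2$ and then falls to $1$. Its total variation is $1+s^2$ and its integral is $\pi s/2$. Its sum over the grid therefore differs from $\pi Ns/2$ by at most $1+s^2$. For $s=s_i$ and the stated $N$, this is a relative error of at most $1/\pi$. The Gaussian grid contrast is thus within a factor $(\pi+1)/(\pi-1)<2$ of $\sqrt{\mathrm{cond}(\Gamma)}$, and (5) applies again.

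(c) Lidskii's theorem for products states that $(\log\lambda_i(W)-\log\lambda_i(\bar W))_i$ is majorized by $(\ell_i)_i$ (Bhatia, 1997, Section III.4). With (14) and the Cauchy–Schwarz inequality, it gives

$$\sum_i\big|\log\lambda_i(W_\mu)-\log\lambda_i(W_\mu^\Gamma)\big|\le\sum_i|\ell_i|\le2\Xi+2\sqrt{2d\,\Xi}.$$

Apply this to Lebesgue measure and, with a factor $\frac12$, to the source stage. Then use (2). □

*Proof of Proposition 3.* (a) The Cramér–Rao inequality gives $\mathcal I\succeq\Sigma^{-1}\succ0$. The function $\mathrm{tr}(\Gamma\mathcal I)-\log\det\Gamma$ is minimized at $\Gamma=\mathcal I^{-1}$, so $\delta_\star=h(X_1)+\frac12\log\det(\mathcal I/(2\pi e))$. An invertible affine map changes these two terms by opposite amounts. The upper bound follows from $h(X_1)\le\frac12\log\det(2\pi e\Sigma)$.

(b) Convolution does not increase the Fisher matrix, so $\mathcal I\preceq\Gamma^{-1}$ and the first term of (3) is nonpositive. The remaining terms equal $h(X_1)-h(X_1\mid Y)$, the mutual information. It is at most $\log m$ when $Y$ takes $m$ values. The determinant bound follows from the entropy bound in (a), with $\Sigma=\Gamma+\mathrm{Cov}\,Y$. □

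### A.6 The mixture examples

Both examples have the form $q\otimes\mathcal N(0,s^2)$, with $q$ a finite mixture of unit-variance Gaussians. The velocity is smooth and globally Lipschitz in space up to $t=1$, and it acts on the two coordinates separately. Let $y_t$ be the first coordinate of the trajectory and $q_t$ its density. The one-dimensional change of variables formula gives

$$J_t=\mathrm{diag}(j_t,g_t),\qquad j_t=\frac{q_t(y_t)}{q(y_1)},\qquad g_t^2=\frac{s^2}{t^2s^2+(1-t)^2}.\tag{15}$$

The deficit bounds in both propositions follow from Proposition 3(b).

*Proof of Proposition 4.* Let $q^{(\sigma)}=q*\mathcal N(0,\sigma^2)$ and $b_\sigma=(2\pi(1+\sigma^2))^{-1/2}$. The sum of a unimodal density over a grid of spacing $m$ is at most its maximum plus $1/m$. Hence

$$m\|q^{(\sigma)}\|_\infty\le\min(b_\sigma+1/m,\ mb_\sigma)\le b_\sigma+\min(1/m,\ m/\sigma).\tag{16}$$

The two terms on the right have $L^2(0,\infty)$ norms $\frac12$ and $\sqrt2$. Thus $m^2\int_0^\infty\|q^{(\sigma)}\|_\infty^2\,d\sigma\le4$.

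Put $\zeta=-\log(m\,q(y_1))$ and $\zeta_0=-\log q_0(y_0)$. Both are nonnegative, the first because (16) gives $mq\le b_0+\frac12<1$. Moreover,

$$\mathbb E\zeta=h(q)-\log m\le\tfrac12\log(2\pi e)=\mathbb E\zeta_0.$$

By (15), $\log\chi_0=2|\log(s/m)-\zeta+\zeta_0|$. Its expected distance from $2|\log(s/m)|$ is at most $2\log(2\pi e)<6$.

For the dense schedule, use $q_t(y)=t^{-1}q^{(\sigma)}(y/t)$ with $\sigma=(1-t)/t$ and $|d\sigma|=t^{-2}dt$. This gives $\int_0^1j_t^2\,dt\le4e^{2\zeta}$. Conditioning on the mixture label shows that the posterior variance under $q$ is at least that under $\mathcal N(0,1)$. By (7) and (2), it follows that $\int_0^1j_t^2\,dt\ge\pi/2$. Therefore

$$\log\chi_c=|\log s-\xi|,\qquad0\le\xi:=\log\Big(\frac2\pi\int_0^1j_t^2\,dt\Big)\le2\zeta+\log\frac8\pi.$$

Since $s\ge1$, we conclude that $\mathbb E|\log\chi_c-\log s|\le\mathbb E\xi\le\log(16e)<4$. □

*Proof of Proposition 5.* By symmetry, the trajectory from $0$ stays at $0$. Let $c=t^2+(1-t)^2$ and $w=(1-t)^2/c$. Then $q_t(0)=(2\pi c)^{-1/2}e^{-a^2(1-w)/2}$, so (15) gives

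$$j_t^{-2}=c\,e^{-a^2w},\qquad g_t^{-2}=c\,\big(1-w+we^{-a^2}\big).$$

At $t=0$ we have $w=1$, so $j_0=g_0$ and $\chi(\{0\})=1$. For $0<t<1$, strict convexity of the exponential gives $j_t>g_t$. Hence

$$\chi(\{0,t\})=\frac{j_0^2+j_t^2}{g_0^2+g_t^2}>1.$$

Both contrasts are continuous in the seed, so the strict inequality between them persists on a neighbourhood of $0$. □
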